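# The Alternate Policy Gradient Estimator in MDPs: Attraction, Repulsion, and Oscillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inaccurate baseline biases the alternate estimator for softmax policies, and this bias can undo policy saturation. For bandits, Garg et al. (2022) proved that one expected update moves the policy towards a fixed point if the baseline is optimistic, and away from it if the baseline is pessimistic. They suggested that the same might be true for Markov decision processes (MDPs). We show that it is true in every finite MDP, provided that at states which can be revisited the baseline clears the action values by three times their range. The factor three is independent of the horizon and of the size of the MDP. We also prove global linear convergence, an escape time linear in the initial saturation, and last-iterate guarantees for sampled REINFORCE. Without such a margin the statement is false: on a nine-state chain with an optimistic baseline, the policy fails to converge from almost every initialization.

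## 1 INTRODUCTION

A softmax policy that has concentrated on poor actions is hard to repair, because the policy gradient (PG) is exponentially small in the gaps between action preferences (Mei et al., 2020). The *alternate estimator* of Garg et al. (2022) addresses this by updating only the preference of the sampled action. If its baseline differs from the true value, the estimator is biased, and the bias persists at saturated policies.

Theorem 1 of that work describes the bias for bandits. A baseline $b$ above or below all the mean rewards creates a fixed point $\pi^*(a)\propto 1/|b-r(a)|$. If $b$ is below the rewards, an expected update increases $D_{\rm KL}(\pi^*\|\pi)$. If $b$ is above them, the update decreases this divergence, for stepsizes below a bound that depends on the current policy. The authors suggest from an experiment that the theorem may extend to MDPs, and they leave a finite-time analysis in that setting open.

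The difficulty is that action values in an MDP depend on the policy. Each state therefore chases a target that the other states keep moving, and cycles feed this motion back to its origin. Bounding the feedback one timestep at a time loses a factor that grows with the horizon. We instead bound it along the whole trajectory, using the chain rule for the KL-divergence.

**Contributions:**

1. For every optimistic or pessimistic baseline, the biased update has exactly one fixed point (Lemma 1). With a start distribution of full support, every optimistic baseline removes saturation in time linear in the initial preference gap (Proposition 1).
2. The attractor–repellor theorem holds in MDPs under a margin condition on the states that lie on cycles (Theorem 1). The condition is empty for bandits and other acyclic MDPs, so the earlier theorem is a special case. The stepsize bound does not depend on the policy, and convergence is global and linear.
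3. Under the same condition, sampled REINFORCE with an optimistic baseline converges almost surely. A tuned constant stepsize gives last-iterate error $O(\log t/t)$ (Theorem 2).
4. The margin condition is necessary up to an absolute constant factor (Theorem 3).

## 2 PRELIMINARIES

### Markov Decision Processes

The MDP has a finite set $\mathcal S$ of non-terminal states, $k\ge2$ actions, mean rewards $r(s,a)$, transition probabilities $p$, start distribution $\mu$, and discount $\gamma\in[0,1]$. Let $T\le\infty$ be the episode length. We assume that
$$H:=\sup_{\pi,s}\mathbb E_\pi\Big[\sum_{j<T}\gamma^j\,\Big|\,S_0=s\Big]<\infty,$$
which is automatic if $\gamma<1$. Write $v_\pi$ and $q_\pi$ for the value functions, and $\nu_\pi(s)=\sum_j\gamma^j\,\mathbb P_\pi(S_j=s)\le H$ for the occupancy.

We discard states that are never updated, so that $\nu_\pi>0$ for every policy of full support. Put $\mu_{\min}=\min_s\mu(s)$. We write $s\to s'$ if $\gamma p(s'|s,a)>0$ for some $a$. Walks and cycles refer to this graph on $\mathcal S$, and a self-loop counts as a cycle.

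### The Alternate Estimator with a Fixed Baseline

The policy is tabular, with $\pi(a|s)\propto e^{\theta(s,a)}$. For a baseline $b:\mathcal S\to\mathbb R$, the alternate REINFORCE estimator is
$$\hat{\mathbf g}=\sum_{j<T}\gamma^j\big(G_j-b(S_j)\big)\mathbf e_{S_j,A_j},\tag{1}$$
where $G_j$ is the return from timestep $j$ and $\mathbf e_{s,a}$ is a basis vector. Its expectation gives the *biased update*
$$\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha\,\nu_{\pi_t}(s)\,\pi_t(a|s)\big(q_{\pi_t}(s,a)-b(s)\big).\tag{2}$$

The baseline is *optimistic* if $b(s)>q_\pi(s,a)$ for all $s,a,\pi$. It is *pessimistic* if the reverse strict inequality always holds.

Fix any $W>0$ that bounds the range of the action values at each state:
$$q_\pi(s,a)-q_{\pi'}(s,a')\le W\qquad\text{for all }s,a,a',\pi,\pi'.$$
Let $h_\pi(s,a)=|b(s)-q_\pi(s,a)|$, and call $m_s=\min_{\pi,a}h_\pi(s,a)$ the *margin* at $s$. Set
$$m=\min_s m_s,\qquad M=\max_s m_s+W,\qquad \Lambda=M/m.$$
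Then $m\le h_\pi(s,a)\le M$ for all $s,a,\pi$.

## 3 THE BIASED UPDATE IN MDPs

The results of this section are proved in §B and §C.

### The Update Has One Fixed Point and Escapes Saturation

A *fixed point* is a policy of full support that Eq. 2 leaves unchanged.

**Lemma 1 (Fixed point of the biased update).** *For every optimistic or pessimistic baseline there is exactly one fixed point $\pi^*$. It is the unique solution of*
$$\pi^*(a|s)=\frac{1/h_{\pi^*}(s,a)}{\sum_{a'}1/h_{\pi^*}(s,a')}.\tag{3}$$
*In particular, $1/\Lambda\le k\pi^*(a|s)\le\Lambda$.*

Unlike the bandit formula, Eq. 3 is implicit, since it involves the action values of $\pi^*$ itself.

We measure the initial saturation by $\omega_0=\max_{s,a,a'}\big(\theta_0(s,a)-\theta_0(s,a')\big)$.

**Proposition 1 (Escape from saturation).** *Let the baseline be optimistic and let $0<\alpha\le1/(HM)$. Then $\underline\nu:=\inf_{t,s}\nu_{\pi_t}(s)$ is positive and at least $\mu_{\min}$. Moreover,*
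$$\pi_t(a|s)\ge\frac1{4k\Lambda}\quad\text{for all }s,a\text{ and all }t\ge t_0:=\Big\lceil\frac{2k\omega_0}{\alpha\underline\nu m}\Big\rceil.$$

When $\mu_{\min}>0$, the escape time is therefore linear in $\omega_0$. This order is optimal, because one update changes a preference gap by at most $\alpha HM$. Garg et al. hypothesized a fast escape but did not prove it.

### A Margin on Cycles Gives Attraction or Repulsion

**Margin condition.** *There is a set $\mathcal C\subseteq\mathcal S$, containing every state that lies on a cycle, such that $m_s\ge3W$ for all $s\in\mathcal C$.*

Given $\mathcal C$, consider the edges that have at least one end outside $\mathcal C$. Let $\ell(s)$ be the largest number of such edges on a walk ending at $s$. These edges join distinct strongly connected components, so $\ell(s)<|\mathcal S|$. Define
$$w(s)=(8\Lambda^6)^{\ell(s)},\qquad c=\frac{m}{12k\Lambda},\qquad \chi^2_\pi(s)=\sum_a\frac{(\pi(a|s)-\pi^*(a|s))^2}{\pi^*(a|s)},$$
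and
$$V(\pi)=\sum_sw(s)\,D_{\rm KL}\big(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s)\big),\qquad \mathcal E(\pi)=\sum_sw(s)\,\nu_\pi(s)\,\chi_\pi^2(s).$$
Both $V$ and $\mathcal E$ are positive at every softmax policy other than $\pi^*$. If $\mathcal C=\mathcal S$, all the weights equal one.

**Theorem 1 (Attraction and repulsion in MDPs).** *Assume the margin condition.*

**(1)** *If the baseline is pessimistic, then for every $\alpha>0$,*
$$V(\pi_{t+1})\ge V(\pi_t)+\alpha c\,\mathcal E(\pi_t).$$
*Unless $\pi_0=\pi^*$, we have $V(\pi_t)\to\infty$.*

**(2)** *If the baseline is optimistic and $0<\alpha\le c/(6HM^2)$, then*
$$V(\pi_{t+1})\le V(\pi_t)-\tfrac12\alpha c\,\mathcal E(\pi_t).$$
*From every initialization $\pi_t\to\pi^*$, and for $t\ge t_0$,*
$$V(\pi_t)\le\|w\|_1\log(4\Lambda^2)\,\exp\Big(-\frac{\alpha c\,\underline\nu}{8\Lambda^2}(t-t_0)\Big).\tag{4}$$

A bandit has one state and no edges. Taking $\mathcal C=\emptyset$ then gives Theorem 1 of Garg et al., now with a uniform stepsize and a rate. The same choice covers every acyclic MDP, however small its margins are.

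For a sense of scale, suppose that $\Lambda=O(1)$ and $\mu_{\min}>0$, and use the largest permitted stepsize. Then, for $\varepsilon\le1/2$, we reach $V\le\varepsilon$ after
$$O\Big(\frac{k^2H}{\mu_{\min}}\Big(\omega_0+\max_s\ell(s)+\log\frac{|\mathcal S|}{\varepsilon}\Big)\Big)$$
updates.

**Example 1.** The experiment that led Garg et al. to their conjecture uses a five-state chain with $\gamma=0.9$, action values in $[0,1]$, and $b=\pm4$. Here we may take $W=1$, and every margin is at least $3$. Theorem 1 applies to both baselines with $w\equiv1$.

## 4 ALTERNATE REINFORCE

The same potential controls the sampled algorithm $\theta_{t+1}=\theta_t+\alpha_t\hat{\mathbf g}_t$. Here $\hat{\mathbf g}_t$ is Eq. 1 evaluated on one episode drawn from $\pi_t$, and the stepsizes are positive and deterministic. Let $\bar w=\max_sw(s)$. The proof is in §D.

**Theorem 2 (Sampled updates).** *Let the baseline be optimistic and satisfy the margin condition.*

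**(1)** *Suppose that $\sup_\pi\mathbb E_\pi\|\hat{\mathbf g}\|_2^2<\infty$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then $\pi_t\to\pi^*$ almost surely.*

**(2)** *Suppose that $\mu_{\min}>0$, and put $\lambda=c\mu_{\min}/(4k\Lambda)$. Suppose that $\bar w\|\hat{\mathbf g}\|_1\le B$ always holds, where $B\ge\lambda$. Then for every constant stepsize $\alpha\le\lambda/(2B^2)$,*
$$\mathbb E\,V(\pi_t)\le e^{V(\pi_0)-\alpha\lambda t/2}+\frac{2\alpha B^2}{\lambda}.$$

If $\gamma<1$, the assumption on $\hat{\mathbf g}$ in part (1) holds for rewards of finite variance, and the one in part (2) holds for bounded rewards. For a sufficiently large budget of $t$ episodes, the choice $\alpha=2(V(\pi_0)+\log t)/(\lambda t)$ is permitted and gives
$$\mathbb E\,V(\pi_t)\le\frac1t+\frac{4B^2\,(V(\pi_0)+\log t)}{\lambda^2t}.$$

## 5 THE MARGIN CANNOT BE DROPPED

**Example 2.** Consider a chain with states $1,\dots,9$ and terminal states $0$ and $10$. At each state, two actions move one step left and one action moves one step right. Entering state $10$ pays $1$, and every other reward is zero. Let $b\equiv1024/1023$. This baseline exceeds every possible return, and we have $W=1$ and $m=W/1023$.

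This is a variant of the chain that Garg et al. use to illustrate poor exploration by a uniform policy. We analyze it in §E.

**Theorem 3 (Failure under a small margin).** *In Example 2, there are a discount $\gamma<1$, a start distribution of full support, and $\alpha_1>0$ such that the following hold for Eq. 2 whenever $0<\alpha<\alpha_1$.*

**(1)** *For Lebesgue-almost every $\theta_0$, the sequence $\pi_t$ has no limit.*

**(2)** *If the rewards and the baseline are negated, which makes the baseline pessimistic, then $\pi_t\to\pi^*$ for some $\pi_0\ne\pi^*$.*

Thus both halves of the bandit theorem fail for general MDPs, even with arbitrarily small stepsizes. In particular, the constant $3$ in the margin condition cannot be replaced by $1/1023$.

## 6 RELATED WORKS

The closest work is Garg et al. (2022). The estimator and the question are theirs, as is the use of Jensen's and Hoeffding's inequalities to bound one step of the KL-divergence. The main new ingredient is Lemma 2 in §C, which controls the interaction between states.

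The self-balancing sampler of McNulty and Raban (2026) coincides with the sampled alternate update on a noise-free bandit with an optimistic baseline. They prove that its action frequencies approach the fixed point at rate $O(1/t)$ in expectation, for every stepsize. Their target is given in advance, so the feedback studied here does not arise.

Chung et al. (2021) and Mei et al. (2022) study how baselines affect unbiased estimators, whose expected update does not depend on the baseline. Mei and Osband (2026) speed up the escape from corners with a gated gradient, and prove its convergence to the optimal policy in tabular MDPs. Both their update and its limit differ from ours.

Eq. 3 asks for a policy that is a smooth function of its own action values. With Boltzmann policies, such an equation can have several solutions (Asadi and Littman, 2017). Perkins and Precup (2002) obtain uniqueness, and convergence of policy iteration, when the function has a small enough Lipschitz constant. Lemma 1 needs no such smallness. Its proof follows the classical argument for concave monotone operators (Krasnosel'skii, 1964).

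Our use of a telescoping potential in Lemma 2 is in the spirit of the Bellman function method for martingale inequalities (Burkholder, 1984). The exponential potential in Theorem 2 is a standard tool of drift analysis (Hajek, 1982).

## 7 CONCLUSIONS

The attractor–repellor description of the alternate estimator holds in every acyclic MDP. In MDPs with cycles, it holds when the margin is a large enough constant multiple of the range of the action values. With a smaller margin, an optimistic baseline still removes saturation, but the policy may then oscillate forever.

**Limitations and Future Work:** The best constant in the margin condition lies between $1/1023$ and $3$, and we have not determined it. As in the theorem we extend, the policy is tabular and the baseline is fixed, so $\pi^*$ is generally not optimal. When $\mathcal C\neq\mathcal S$, the weights can grow exponentially with depth. They enter the iteration count of Theorem 1 only through a logarithm, but they enter the bound of Theorem 2(2) polynomially.

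## References

Asadi, K., Littman, M. L. (2017). An alternative softmax operator for reinforcement learning. *ICML.*

Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability, 12*(3).

Chung, W., Thomas, V., Machado, M. C., Le Roux, N. (2021). Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML.*

Garg, S., Tosatto, S., Pan, Y., White, M., Mahmood, A. R. (2022). An alternate policy gradient estimator for softmax policies. *AISTATS.* arXiv:2112.11622.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability, 14*(3).

Krasnosel'skii, M. A. (1964). *Positive Solutions of Operator Equations.* Noordhoff.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming, 176.*

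McNulty, Z., Raban, D. (2026). Self-balancing sequential sampling: Fast convergence with controlled predictability. arXiv:2607.20818.

Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., Schuurmans, D. (2020). Escaping the gravitational pull of softmax. *NeurIPS.*

Mei, J., Chung, W., Thomas, V., Dai, B., Szepesvári, C., Schuurmans, D. (2022). The role of baselines in policy gradient optimization. *NeurIPS.*

Mei, J., Osband, I. (2026). Delightful gradients accelerate corner escape. arXiv:2605.11908.

Perkins, T. J., Precup, D. (2002). A convergent form of approximate policy iteration. *NeurIPS.*

Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics.* Academic Press.

Shub, M. (1987). *Global Stability of Dynamical Systems.* Springer.

---

# Supplementary Material

## A Background

### A.1 Transition Operators

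For $f:\mathcal S\to\mathbb R$, define
$$(Pf)(s,a)=\gamma\sum_{s'\in\mathcal S}p(s'|s,a)f(s'),\qquad (P_\pi f)(s)=\sum_a\pi(a|s)(Pf)(s,a).$$
Then $q_\pi=r+Pv_\pi$. The optimal value function $z(s)=\max_{\pi,a}q_\pi(s,a)$ satisfies $z\ge r+Pz$.

The occupancy satisfies $\sum_s\nu_\pi P_\pi f=\sum_s(\nu_\pi-\mu)f$. Consequently, if $f,f_1,f_2\ge0$ and $f_1(s)\le f_2(s')$ whenever $s\to s'$, then
$$\sum_s\nu_\pi\,f_1\,P_\pi f\;\le\;\sum_s\nu_\pi\,P_\pi(f_2f)\;\le\;\sum_s\nu_\pi\,f_2\,f.\tag{5}$$

Negating the rewards and the baseline turns a pessimistic baseline into an optimistic one. It reverses the sign of the increment in Eq. 2, and it preserves $h_\pi$, $\nu_\pi$, $W$ and the fixed points. We therefore prove Lemmas 1 and 2 for optimistic baselines only.

### A.2 Inequalities for the KL-Divergence

For probability vectors $y,y'$, let $\chi^2=\sum_a(y_a-y'_a)^2/y'_a$. We use the standard bounds
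$$D_{\rm KL}(y\|y')\le\chi^2,\qquad |y_a-y_a'|\le\tfrac12\chi,\qquad |y_a-y'_a|\le\sqrt{\tfrac12D_{\rm KL}(y\|y')},$$
the last of which follows from Pinsker's inequality.

For scalars $y,y'>0$, let $\varphi(y,y')=y\log(y/y')-y+y'\ge0$, and set $\varphi(0,0)=0$. We have $\max_y\{fy-\varphi(y,y')\}=y'(e^f-1)$. Also, $e^f\le1+f+\frac34f^2$ for $f\le1$. Hence
$$f\cdot(y-y')\le\varphi(y,y')+y'f^2\qquad\text{for }f\le1.\tag{6}$$

Suppose that the preferences at one state are incremented by a vector $\xi$. Then $D_{\rm KL}(\pi^*\|\pi)$ at that state changes by
$$\log\sum_a\pi_ae^{\xi_a}-\sum_a\pi_a^*\xi_a=\sum_a(\pi_a-\pi_a^*)\xi_a+E,\qquad 0\le E\le\tfrac18(\max\xi-\min\xi)^2.\tag{7}$$
The bounds on $E$ are Jensen's inequality and Hoeffding's lemma. Both terms on the left lie in $[\min\xi,\max\xi]$, so the change is at most $\max\xi-\min\xi$ in absolute value.

## B PROOFS: The Fixed Point and the Escape from Saturation

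Write $\bar h_\pi(s)=\sum_a\pi(a|s)h_\pi(s,a)=b(s)-v_\pi(s)$.

**Proof of Lemma 1.** A softmax policy is unchanged exactly when, at each state, all preferences receive the same increment. Since $\nu_\pi>0$, this means
$$\pi(a|s)\,h_\pi(s,a)=\bar h_\pi(s)/k\qquad\text{for all }s,a.\tag{8}$$
This is equivalent to Eq. 3, and it gives the stated bounds on $k\pi^*$. The right side of Eq. 3 defines a continuous map from the compact convex set of all policies to the policies of full support. Brouwer's theorem provides a solution.

For uniqueness, let $L$ be the optimal value function when all rewards are replaced by one. Then $1\le L\le H$ and $L\ge1+PL$. Put $\tilde z=z+\frac m{2H}L$, so that $z<\tilde z<b$ and $\tilde\Delta:=\tilde z-r-P\tilde z>0$. For a fixed point $\pi$, let
$$u=\tilde z-v_\pi>0,\qquad U=\tilde z-q_\pi=\tilde\Delta+Pu.$$
By Eq. 8, $\bar h_\pi(s)$ is the harmonic mean of $h_\pi(s,\cdot)$. With $n_s=b(s)-\tilde z(s)>0$, this says
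$$u(s)=\Psi_s\big(U(s,\cdot)\big),\qquad \Psi_s(y):=k\Big(\sum_a\frac1{n_s+y_a}\Big)^{-1}-n_s.$$
On $[0,\infty)^k$, the function $\Psi_s$ is concave and strictly increasing, and $\Psi_s(0)=0$. Thus $\Psi_s(\tau y)\le\tau\Psi_s(y)$ for $\tau\ge1$.

Let $u',U'$ belong to a second fixed point. Suppose that $\tau:=\max_su(s)/u'(s)>1$. Then $U\le\tilde\Delta+\tau Pu'<\tau U'$. At a maximizing state,
$$u(s)<\Psi_s\big(\tau U'(s,\cdot)\big)\le\tau u'(s)=u(s),$$
a contradiction. So $u\le u'$, and $u=u'$ by symmetry. The two fixed points have the same action values, and Eq. 3 shows that they coincide. ∎

**Proof of Proposition 1.** Fix $s$ and $t$. Let $\pi_{\max}$ and $\pi_{\min}$ be the extreme action probabilities at $s$. Put $\omega=\log(\pi_{\max}/\pi_{\min})$ and $\nu=\nu_{\pi_t}(s)$.

Up to a common constant, the new preference of action $a$ lies between $\log\pi_a-\alpha\nu M\pi_a$ and $\log\pi_a-\alpha\nu m\pi_a$. Both expressions increase with $\pi_a\in(0,1]$, because $\alpha\nu M\le1$. The new gap therefore satisfies
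$$\omega'\le\omega-\alpha\nu\,(m\pi_{\max}-M\pi_{\min}).$$
If $e^\omega\ge2\Lambda$, the bracket is at least $m\pi_{\max}/2\ge m/(2k)$. Otherwise, $\omega'\le\omega+\pi_{\min}\le\log(2\Lambda)+\frac12\le\log(4\Lambda)$. In both cases,
$$\omega'\le\max\Big\{\omega-\frac{\alpha\nu m}{2k},\ \log(4\Lambda)\Big\}.$$

The gaps thus never exceed $\max\{\omega_0,\log(4\Lambda)\}$. The iterates stay in a compact set of policies of full support, so $\underline\nu>0$. The bound $\underline\nu\ge\mu_{\min}$ holds because $\nu_\pi\ge\mu$. Iterating the last display gives $\omega\le\log(4\Lambda)$ for $t\ge t_0$. Finally, $\pi_{\min}\ge e^{-\omega}/k$. ∎

## C PROOFS: Attraction and Repulsion

### C.1 The Key Inequality

The first- and second-order terms of Eq. 7 are governed by
$$\Gamma_\pi(s)=\sum_a\big(\pi(a|s)-\pi^*(a|s)\big)\pi(a|s)h_\pi(s,a),\qquad \rho_\pi(s)=\max_a\Big|\pi(a|s)h_\pi(s,a)-\frac{\bar h_\pi(s)}k\Big|.$$
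At a single state, $\Gamma_\pi(s)$ may be negative. The next lemma bounds its total along a trajectory from below.

**Lemma 2.** *Under the margin condition, every policy $\pi$ of full support satisfies*
$$\sum_sw\,\nu_\pi\,\Gamma_\pi\ge c\,\mathcal E(\pi)\qquad\text{and}\qquad\sum_sw\,\nu_\pi\,\rho_\pi^2\le6M^2\,\mathcal E(\pi).$$

**Proof.** Both claims are unaffected by a common positive rescaling of $r$, $b$ and $W$. We may therefore assume that $W=\frac12$. Then $M\ge\frac12$, and $m_s\ge\frac32$ on $\mathcal C$. Unstarred quantities belong to $\pi$, and starred ones to $\pi^*$.

Let $U=z-q_\pi$ and $u=z-v_\pi$. Both take values in $[0,\frac12]$, and $h=m_s+U$ and $\bar h=m_s+u$. With $\Delta=z-r-Pz\ge0$,
$$U=\Delta+Pu,\qquad U^*=\Delta+Pu^*.\tag{9}$$
Thus $U$ and $U^*$ are expected discounted sums of $\Delta$ under two policies of full support. They consequently vanish at the same state–action pairs, and $u,u^*$ vanish at the same states. At such a state we read $u/u^*$ as $1$.

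**Step 1 (A potential that telescopes).** The KL-divergence between Bernoulli distributions is
$$\mathrm{kl}(y,y')=\int_{y'}^{y}\frac{y-\tau}{\tau(1-\tau)}\,d\tau,\qquad \mathrm{kl}(0,0)=0.$$
Define $F(s)=\mathrm{kl}(u(s),u^*(s))$, which is finite and non-negative.

Since $\tau(1-\tau)$ increases on $[0,\frac12]$, shifting both arguments upwards by the same amount within this interval cannot increase $\mathrm{kl}$. Moreover, $\mathrm{kl}$ is jointly convex, and the coefficients of $P$ are non-negative and sum to at most one. Eq. 9 therefore gives
$$\mathrm{kl}(U,U^*)\le\mathrm{kl}(Pu,Pu^*)\le PF.\tag{10}$$

Now fix a state $s$ and write actions as subscripts. Put $x_a=\pi_a/\pi_a^*-1>-1$, so that $\chi^2=\sum_a\pi_a^*x_a^2$. Define
$$X_a=\pi_aU_a,\qquad X'_a=\frac u{u^*}\pi_a^*U_a^*,$$
$$Y_a=\pi_a(1-U_a),\qquad Y'_a=\frac{1-u}{1-u^*}\pi_a^*(1-U_a^*).$$
Both $X$ and $X'$ sum to $u$, and both $Y$ and $Y'$ sum to $1-u$. Let
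$$I=\sum_a\big[\varphi(X_a,X_a')+\varphi(Y_a,Y_a')\big].$$
Expanding the logarithms gives the chain rule
$$I=D_{\rm KL}(\pi\|\pi^*)+\sum_a\pi_a\,\mathrm{kl}(U_a,U_a^*)-F.$$
By Eq. 10,
$$0\le I\le\chi^2+P_\pi F-F.\tag{11}$$

**Step 2 (An identity for the update).** For all real $y,y'$,
$$(m_s+y)(m_s+y')=m_s(m_s+1)+(m_s+1)yy'-m_s(1-y)(1-y').$$
Apply this to $(u^*,U_a)$ and multiply by $\pi_a$. Then apply it to $(u,U_a^*)$, multiply by $\pi_a^*$, and subtract. Since $\pi_a^*h_a^*=\bar h^*/k$, we obtain
$$\bar h^*\Big(\pi_ah_a-\frac{\bar h}k\Big)=m_s(m_s+1)\pi_a^*x_a+(m_s+1)u^*(X_a-X_a')-m_s(1-u^*)(Y_a-Y_a').\tag{12}$$

**Step 3 (States in $\mathcal C$).** Multiply Eq. 12 by $k(\pi_a-\pi_a^*)/\bar h^*=x_a/h_a^*$ and sum over $a$. The term containing $\bar h/k$ sums to zero, which leaves
$$k\Gamma=\sum_a\Big[\frac{m_s(m_s+1)}{h_a^*}\pi_a^*x_a^2+\beta_ax_a(X_a-X_a')-\beta_a'x_a(Y_a-Y_a')\Big],\tag{13}$$
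where
$$\beta_a=\frac{(m_s+1)u^*}{h_a^*},\qquad\beta_a'=\frac{m_s(1-u^*)}{h_a^*}.$$
Both coefficients lie in $[0,1]$, because $h_a^*\ge m_s\ge1$ and $u^*\le\frac12$.

For the second term of Eq. 13, note that
$$X_a'\beta_a^2=\pi_a^*\,\frac{uU_a^*(m_s+1)^2u^*}{(h_a^*)^2}\le\pi_a^*\,\frac{(m_s+1)^2}{4m_s}\cdot\frac{u^*}{h_a^*}\le\pi_a^*\,\frac{m_su^*}{h_a^*}.$$
Eq. 6 with $f=-\beta_ax_a\le1$ then gives
$$-\beta_ax_a(X_a-X_a')\le\varphi(X_a,X_a')+\frac{m_su^*}{h_a^*}\pi_a^*x_a^2.$$

For the third term, split $x_a=\min(x_a,1)+(x_a-1)_+$. On the first part, use Eq. 6 with $f=\beta_a'\min(x_a,1)$, together with $Y_a'\beta_a'\le\pi_a^*$. On the second part, use $Y_a-Y_a'\le\pi_a=\pi_a^*(1+x_a)$. This yields
$$\begin{aligned}\beta_a'x_a(Y_a-Y_a')&\le\varphi(Y_a,Y_a')+\beta_a'\pi_a^*\big[\min(x_a,1)^2+(x_a-1)_+(x_a+1)\big]\\&=\varphi(Y_a,Y_a')+\frac{m_s(1-u^*)}{h_a^*}\pi_a^*x_a^2.\end{aligned}$$

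Substituting both bounds into Eq. 13 gives
$$k\Gamma\ge\sum_a\frac{m_s^2}{h_a^*}\pi_a^*x_a^2-I.$$
Since $h_a^*\le m_s+\frac12$ and $m_s\ge\frac32$, we have $m_s^2/h_a^*\ge\frac34m_s\ge1+\frac1{12}m_s$. By Eq. 11,
$$k\Gamma\ge\frac m{12}\chi^2+F-P_\pi F\qquad\text{on }\mathcal C.\tag{14}$$

**Step 4 (Arbitrary states).** Let $\tilde h_a=h_a$ if $x_a\ge0$, and $\tilde h_a=h_a^*$ otherwise. Then
$$\pi_ah_a-\pi_a^*h_a^*=\pi_a^*x_a\tilde h_a+\min(\pi_a,\pi_a^*)(U_a-U_a^*).$$
Multiply by $k\pi_a^*x_a$ and sum over $a$. The left side becomes $k\Gamma$, since $\pi_a^*h_a^*$ does not depend on $a$. Using $k\pi_a^*\in[1/\Lambda,\Lambda]$, $\min(\pi_a,\pi_a^*)\le\sqrt{\pi_a\pi_a^*}$ and Cauchy–Schwarz,
$$k\Gamma\ge\frac m\Lambda\chi^2-\Lambda\chi\Big(\sum_a\pi_a(U_a-U_a^*)^2\Big)^{1/2}\ge\frac m{2\Lambda}\chi^2-\frac{\Lambda^3}{2m}\sum_a\pi_a(U_a-U_a^*)^2.$$
By Pinsker's inequality and Eq. 10, the last sum is at most $\frac12P_\pi F$. Also $m=M/\Lambda\ge1/(2\Lambda)$. Hence
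$$k\Gamma\ge\frac m{4\Lambda}\chi^2+\frac{\chi^2}{8\Lambda^2}-\frac{\Lambda^4}2P_\pi F.$$
Eq. 11 gives $\chi^2\ge F-P_\pi F$, so at every state
$$k\Gamma\ge\frac m{4\Lambda}\chi^2+\frac F{8\Lambda^2}-\Lambda^4P_\pi F.\tag{15}$$

**Step 5 (Summing over states).** Let $(\kappa_s,\kappa_s')=(1,1)$ on $\mathcal C$, and $(\kappa_s,\kappa_s')=(1/(8\Lambda^2),\Lambda^4)$ elsewhere. Eqs. 14 and 15 give
$$k\Gamma\ge kc\,\chi^2+\kappa_sF-\kappa_s'P_\pi F.$$
We claim that $w(s)\kappa'_s\le w(s')\kappa_{s'}$ whenever $s\to s'$. If both states are in $\mathcal C$, this holds because $\ell(s')\ge\ell(s)$. Otherwise $\ell(s')\ge\ell(s)+1$, and $\kappa_s'\le\Lambda^4\le8\Lambda^6\kappa_{s'}$.

Multiply the display by $w\nu_\pi$ and sum over $s$. By Eq. 5, the terms containing $F$ have a non-negative total. This proves the first claim.

**Step 6 (The second claim).** Applying Pinsker's inequality to the normalized vectors shows that $|X_a-X_a'|$ and $|Y_a-Y_a'|$ are at most $\sqrt{I/2}$. In Eq. 12, the absolute values of their coefficients sum to $\bar h^*$. Further, $|\pi_a^*x_a|\le\chi/2$ and $m_s(m_s+1)/\bar h^*\le m_s+1\le2M$. Therefore
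$$\rho^2\le\big(M\chi+\sqrt{I/2}\big)^2\le2M^2\chi^2+I.$$
Since $w$ does not decrease along edges, Eqs. 11 and 5 give $\sum_sw\nu_\pi I\le\mathcal E(\pi)$. The claim follows from $2M^2+1\le6M^2$. ∎

### C.2 Proof of Theorem 1

We use the following fact.

> **(★)** For $0<V_1\le V_2<\infty$, the set $\{\pi:V_1\le V(\pi)\le V_2\}$ is compact, consists of policies of full support, and excludes $\pi^*$. The continuous function $\mathcal E$ therefore has a positive lower bound on it.

**Case 1 (Pessimistic baseline).** The increment at $s$ is $\xi_a=\alpha\nu_{\pi_t}(s)\pi_t(a|s)h_{\pi_t}(s,a)$. By Eq. 7 and Lemma 2,
$$V(\pi_{t+1})-V(\pi_t)\ge\alpha\sum_sw\,\nu_{\pi_t}\Gamma_{\pi_t}\ge\alpha c\,\mathcal E(\pi_t).$$
Suppose that $\pi_0\ne\pi^*$ and that $V(\pi_t)$ is bounded. Then (★) bounds these increments below by a positive constant, which is a contradiction.

**Case 2 (Optimistic baseline).** The increment has the opposite sign, and its range is at most $2\alpha\nu_{\pi_t}(s)\rho_{\pi_t}(s)$. By Eq. 7, the bound $\nu_{\pi_t}\le H$, and Lemma 2,
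$$V(\pi_{t+1})-V(\pi_t)\le-\alpha\sum_sw\,\nu_{\pi_t}\Gamma_{\pi_t}+\frac{\alpha^2H}2\sum_sw\,\nu_{\pi_t}\rho_{\pi_t}^2\le-\alpha\,(c-3\alpha HM^2)\,\mathcal E(\pi_t).$$
The stepsize bound makes the last bracket at least $c/2$.

That bound also implies $\alpha\le1/(HM)$, so Proposition 1 applies. For $t\ge t_0$ it gives $\pi^*(a|s)/\pi_t(a|s)\le4\Lambda^2$. Hence $V(\pi_{t_0})\le\|w\|_1\log(4\Lambda^2)$. Moreover, at every state and for $t\ge t_0$,
$$D_{\rm KL}(\pi^*\|\pi_t)\le\sum_a\frac{(\pi_t(a|s)-\pi^*(a|s))^2}{\pi_t(a|s)}\le4\Lambda^2\chi_{\pi_t}^2(s).$$
Thus $\mathcal E(\pi_t)\ge\underline\nu\,V(\pi_t)/(4\Lambda^2)$, and Eq. 4 follows. ∎

## D PROOFS: Sampled Updates

**Proof of Theorem 2.** Let $\mathbb E_t$ denote expectation given the first $t$ episodes, and write $V_t=V(\pi_t)$. Since $(\max\xi-\min\xi)^2\le2\|\xi\|_2^2$, Eq. 7 and Lemma 2 give
$$\mathbb E_tV_{t+1}\le V_t-\alpha_tc\,\mathcal E(\pi_t)+\tfrac14\alpha_t^2\,\bar w\,\mathbb E_t\|\hat{\mathbf g}_t\|_2^2.\tag{16}$$

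**Part (1).** We use the theorem of Robbins and Siegmund (1971). If non-negative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-y_t+y'_t$ and $\sum_ty_t'<\infty$, then almost surely $V_t$ has a finite limit and $\sum_ty_t<\infty$.

By Eq. 16, $V_t$ converges and $\sum_t\alpha_t\mathcal E(\pi_t)<\infty$ almost surely. If the limit were positive, (★) would contradict $\sum_t\alpha_t=\infty$. So the limit is zero.

**Part (2).** Let $\delta=1/(4k\Lambda)$. If $\chi_\pi^2(s)\le\delta$, then $\pi_a^*\ge4\delta$ implies $|x_a|\le\frac12$ for all $a$. In that case,
$$D_{\rm KL}(\pi^*\|\pi)=\sum_a\pi_a^*\big(x_a-\log(1+x_a)\big)\le\chi_\pi^2(s).$$
Hence $\chi^2_\pi(s)\ge\min\{D_{\rm KL}(\pi^*\|\pi),\delta\}$ at every state. Since $w\ge1$,
$$c\,\mathcal E(\pi)\ge c\mu_{\min}\min\{V(\pi),\delta\}\ge\lambda\big(1-e^{-V(\pi)}\big).$$

By the remark after Eq. 7, $|V_{t+1}-V_t|\le\alpha B\le\frac12$. Combining $e^f\le1+f+\frac34f^2$ with Eq. 16 gives
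$$\mathbb E_t\,e^{V_{t+1}-V_t}\le1-\alpha\lambda(1-e^{-V_t})+\alpha^2B^2.$$
Put $\Omega_t=e^{V_t}-1\ge V_t$. Since $\alpha B^2\le\lambda/2$,
$$\mathbb E_t\Omega_{t+1}\le(1-\alpha\lambda+\alpha^2B^2)\,\Omega_t+\alpha^2B^2\le(1-\alpha\lambda/2)\,\Omega_t+\alpha^2B^2.$$
We have $\alpha\lambda\le\frac12$, so iterating this inequality proves the bound. ∎

## E PROOFS: The Counterexample

We use two facts about a $C^1$ map $\mathcal G:\mathbb R^n\to\mathbb R^n$ with a fixed point $y^*$.

- **Lee et al. (2019, Theorem 2).** Suppose that the Jacobian of $\mathcal G$ is invertible everywhere and has an eigenvalue of modulus greater than one at $y^*$. Then the points whose orbits converge to $y^*$ form a null set.
- **Stable manifold theorem (Shub, 1987, Chapter 5).** Suppose that the Jacobian at $y^*$ is invertible, has no eigenvalue on the unit circle, and has at least one eigenvalue inside it. Then the orbit of some point other than $y^*$ converges to $y^*$.

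**Proof of Theorem 3.** We first compute with $\gamma=1$, $\mu(1)=1/513$ and $\mu(9)=512/513$. A policy of full support terminates in finite expected time, so its values and occupancy are well defined.

**Step 1 (The fixed point).** Extend $\bar h_\pi$ by $\bar h_\pi(0)=b$ and $\bar h_\pi(10)=b-1=b/1024$. Then $h_\pi(s,\text{right})=\bar h_\pi(s+1)$, and $h_\pi(s,\text{left})=\bar h_\pi(s-1)$ for either left action.

Preferences that are equal on the two left actions remain equal under Eq. 2. On this invariant subspace, let
$$y(s)=\theta(s,\text{right})-\theta(s,\text{left}),\qquad \pi_s=\frac{e^{y(s)}}{e^{y(s)}+2},$$
so that $\pi_s$ is the probability of moving right. The update is $y\mapsto y+\alpha\Phi(y)$, where
$$\Phi_s(y)=-\nu_\pi(s)\Big[\pi_s\,\bar h_\pi(s+1)-\frac{1-\pi_s}2\,\bar h_\pi(s-1)\Big].\tag{17}$$
The Bellman equation reads
$$\bar h_\pi(s)=\pi_s\,\bar h_\pi(s+1)+(1-\pi_s)\,\bar h_\pi(s-1).\tag{18}$$

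Take $\pi_s=\frac23$ for all $s$. Then $\bar h_\pi(s)=b\,2^{-s}$ solves Eq. 18 with the required boundary values. Both terms in the bracket of Eq. 17 equal $\bar h_\pi(s)/3$, so $\Phi$ vanishes at this policy.

Its occupancy solves $\nu(s)=\mu(s)+\frac23\nu(s-1)+\frac13\nu(s+1)$, with $\nu(0)=\nu(10)=0$. Substitution shows that $\nu(s)=2^s/342$ for $1\le s\le9$. Hence $\nu(s)\bar h_\pi(s)/3=b/1026$ at every state.

**Step 2 (The spectrum).** Let $J$ be the Jacobian of $\Phi$ at this point. For a direction $\xi\in\mathbb R^9$, let $\eta(s)$ be the directional derivative of $\log\bar h_\pi(s)$, so that $\eta(0)=\eta(10)=0$. The derivative of $\pi_s$ is $\frac29\xi(s)$, and that of $\log\frac{\pi_s}{1-\pi_s}$ is $\xi(s)$.

Differentiating Eq. 18 gives
$$\xi(s)=\eta(s+1)+2\eta(s-1)-3\eta(s).$$
With the boundary values, this determines $\eta$ uniquely. In Eq. 17, the derivative of $\nu_\pi$ multiplies a vanishing bracket. Therefore
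$$(J\xi)(s)=-\frac b{1026}\big[\xi(s)+\eta(s+1)-\eta(s-1)\big]=-\frac b{1026}\big[2\eta(s+1)+\eta(s-1)-3\eta(s)\big].$$

These linear relations extend to complex vectors. Let $\zeta\ne1$ be a tenth root of unity, and take $\eta(s)=\zeta^s-1$. Then
$$\xi(s)=\zeta^{s-1}(\zeta-1)(\zeta-2),\qquad (J\xi)(s)=-\frac b{1026}\,\zeta^{s-1}(\zeta-1)(2\zeta-1).$$
So $J$ has the nine distinct eigenvalues
$$\lambda_\zeta=\frac b{1026}\cdot\frac{2\zeta-1}{2-\zeta},\qquad \operatorname{Re}\lambda_\zeta=\frac b{1026}\cdot\frac{5\operatorname{Re}\zeta-4}{|2-\zeta|^2}.$$
Since $\cos36^\circ=(1+\sqrt5)/4>\frac45>\cos72^\circ$, two eigenvalues have positive real part and seven have negative real part.

**Step 3 (Discounting and full support).** Near the point above, $\Phi$ is smooth in $(y,\gamma,\mu)$, and $J$ is invertible. By the implicit function theorem, we can fix a nearby $\gamma<1$ and a nearby $\mu$ of full support for which $\Phi$ still has a zero, with the same numbers of eigenvalues in each open half-plane.

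Now $H<\infty$, all action values lie in $[0,1]$, and $m=1/1023$. The zero of $\Phi$ is a fixed point of Eq. 2. By Lemma 1, it is the only fixed point $\pi^*$.

**Step 4 (Non-convergence).** Regard Eq. 2 as a map on $\mathbb R^{18}$, the space of preferences modulo a constant at each state. Its increment is $\alpha$ times a smooth function on the compact set of policies, composed with the softmax. That composition has a bounded derivative, so the Jacobian of the map is invertible everywhere once $\alpha$ is small.

The subspace of Step 1 is invariant. The Jacobian at $\pi^*$ therefore has an eigenvalue $1+\alpha\lambda'$ with $\operatorname{Re}\lambda'>0$, whose modulus exceeds one. By the first fact, $\pi_t\to\pi^*$ only for a null set of initializations.

If also $\alpha\le1/(HM)$, Proposition 1 shows that any limit of $\pi_t$ has full support. By continuity such a limit is a fixed point, so it equals $\pi^*$. This proves part (1).

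**Step 5 (The pessimistic case).** Negating the rewards and the baseline replaces $\Phi$ by $-\Phi$. For small $\alpha$, the Jacobian of $y\mapsto y-\alpha\Phi(y)$ at the fixed point is invertible, with two eigenvalues inside the unit circle and seven outside it. The stable manifold theorem proves part (2). ∎
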